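# THE NUMBER OF MOMENTS NEEDED TO MINIMIZE THE EXPECTED GENERALIZED CROSS VALIDATION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation and quadrature estimates of the generalized cross-validation (GCV) function see the response $y$ only through the moments $y^T(XX^T)^jy$. This work determines how many moments are needed to choose the tuning parameter. The design $X\in\mathbb R^{n\times d}$ is arbitrary with $n\ge 2d$, the errors are Gaussian, and the regression vector is uniform on a sphere or isotropic Gaussian. The signal-to-noise ratio is at most $S$, where $S\ge1$, and the effective dimension is at least a constant times $\varepsilon^{-2}$. For $\varepsilon\le 1/4$ and $d\ge\varepsilon^{-10}$, locating the minimizer of the expected GCV function to relative accuracy $\varepsilon$ takes, in the worst case, a number of moments of exact order
$$\min\{(S/\varepsilon)^2,\ (S/\varepsilon)^{1/3}d^{1/6},\ d\}.$$
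The upper bound is attained, in exact arithmetic, by a Lanczos procedure that needs no eigenvalues of $X^TX$. The lower bound holds even when $X$ is completely known. For fixed $S$ and $\varepsilon$, the number is thus bounded whatever the size and conditioning of $X$, although one Krylov solution of the penalized problem can take $d^{1/5}$ steps.

**Key words.** Penalized least squares, Tuning parameter, Generalized cross-validation, Moments, Gauss quadrature, Minimax bounds.

**AMS subject classifications.** 15A18, 62C20, 62J07, 65F22.

## 1. Introduction.

Consider the linear regression model $y=X\beta+e$, where $X\in\mathbb R^{n\times d}$ is a fixed nonzero design matrix, $n\ge2d$, and $e\sim\mathcal N(0,\sigma^2I_n)$. The vector $\beta$ is independent of $e$. It is either uniform on the sphere of radius $\tau\sqrt d$, as in [10], or distributed as $\mathcal N(0,\tau^2I_d)$. The positive numbers $\sigma$ and $\tau$ are unknown.

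When the columns of $X$ are correlated, $\beta$ is usually estimated by minimizing $\|y-Xb\|^2+\lambda\|b\|^2$ over $b$. A standard guide to the tuning parameter $\lambda>0$ is the GCV function [6],
$$V(\lambda)=\frac{y^TB^{-2}y}{(\operatorname{Tr}B^{-1})^2},\qquad B=XX^T+\lambda I_n .$$
Its expectation is minimized at $\lambda_*=\sigma^2/\tau^2$.

Since $V$ is expensive to evaluate, its numerator is often estimated from the moments $y^T(XX^T)^jy$. Gauss quadrature [7, 8] uses as many of them as are needed for convergence, and extrapolation [11] uses three. Koukouvinos, Jbilou, Mitrouli and Turek [10] studied the three-moment estimate for highly correlated designs and proposed minimizing it to select $\lambda$. This raises a question about the data that such methods keep: *how many moments are needed to find $\lambda_*$, if the correlation structure is arbitrary?*

Theorem 6.1 gives the answer up to absolute constants. Suppose that the signal-to-noise ratio is at most $S$, where $S\ge 1$, that the effective dimension is at least a constant times $\varepsilon^{-2}$, and that $\varepsilon\le1/4$ and $d\ge\varepsilon^{-10}$. Then the worst-case number of moments needed for relative accuracy $\varepsilon$ is of order
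$$\Phi=\min\{(S/\varepsilon)^2,\ (S/\varepsilon)^{1/3}d^{1/6},\ d\}.\tag{1.1}$$
Three moments do not suffice, even if the index of proximity studied in [10] is arbitrarily close to one. For fixed $S$ and $\varepsilon$, however, a bounded number does.

The closest statistical results concern random designs. Dicker [5] estimated the signal and noise levels from the first two moments. Stark and Steinberger [13] extended this to non-Gaussian designs and obtained a consistent estimate of $\lambda_*$. Kong and Valiant [9] estimated the noise level by polynomial statistics of higher degree, for designs whose covariance has bounded norm. These works allow $d>n$, but they rely on assumptions about the distribution of $X$. We know of no earlier result giving the number of moments needed over all fixed designs.

Our estimate is a variant of Rao's MINQUE [12], with traces replaced by random quadratic forms as in [2, 15]. Its estimating equations are unbiased for every weight function. We can therefore tie the weight to a heavily regularized problem, for which the Lanczos process converges quickly. The quadrature analysis combines the contour argument of [3] with the treatment of outlying eigenvalues in [1]. The lower bound uses the two-point method [14].

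Section 2 formulates the problem, and Section 3 bounds the quadrature error. The estimate is constructed in Section 4, and a difficult design in Section 5. Section 6 combines the two bounds, and Section 7 collects the conclusions.

We write $K=XX^T$, with eigenvalues $t_1\ge\dots\ge t_n\ge0$. The coordinates of a vector $x$ in an orthonormal eigenbasis of $K$ are denoted by $x_i$, and $P_0$ is the orthogonal projector onto the kernel of $K$. Arithmetic is assumed exact.

## 2. Estimation of the tuning parameter from moments.

**Definition 2.1.** The *moments* of $y$ are $s_j(y)=y^TK^jy$, $j\ge0$. An *$M$-moment rule* is a measurable function of $X$, of $s_0(y),\dots,s_{M-1}(y)$, and of random numbers independent of the data.

A rule may perform any computation on $X$. For example, minimizing the estimate (5.32) of [10] over a prescribed interval is a 3-moment rule. An interval must be prescribed, because for $X^Ty\ne0$ that estimate is positive and tends to zero as $\lambda\to0$.

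The second part of the next statement goes back to [6].

**Proposition 2.2.** *For every real function $f$,*
$$\mathbb E\,y^Tf(K)y=\sum_i f(t_i)(\tau^2t_i+\sigma^2),\qquad \operatorname{Var}\big(y^Tf(K)y\big)\le2\sum_i f(t_i)^2(\tau^2t_i+\sigma^2)^2.\tag{2.2}$$
*The unique minimizer of $\mathbb EV(\lambda)$ is $\lambda_*$.*

*Proof.* Expanding $y=X\beta+e$ splits the quadratic form into three uncorrelated terms. Under both laws of $\beta$, every symmetric $H$ satisfies $\mathbb E\beta^TH\beta=\tau^2\operatorname{Tr}H$ and $\operatorname{Var}(\beta^TH\beta)\le2\tau^4\operatorname{Tr}H^2$. This gives (2.2). Next, by the Cauchy–Schwarz inequality,
$$\mathbb EV(\lambda)=\tau^2\,\frac{\sum_i(t_i+\lambda_*)(t_i+\lambda)^{-2}}{\big(\sum_i(t_i+\lambda)^{-1}\big)^2}\ge\frac{\tau^2}{\sum_i(t_i+\lambda_*)^{-1}}.$$
Since the $t_i$ are not all equal, equality holds only for $\lambda=\lambda_*$. $\square$

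**Definition 2.3.** For an integer $N\ge0$ and for $L>0$, put
$$S_N=\frac1{n\lambda_*}\sum_{i>N}t_i,\qquad D(L)=\sum_i\frac{t_i^2}{t_i^2+L^2}.$$
We call $S_0=\mathbb E\|X\beta\|^2/\mathbb E\|e\|^2$ the *signal-to-noise ratio* and $D(\lambda_*)$ the *effective dimension*.

The function $D$ decreases continuously and strictly from $\operatorname{rank}X$ to $0$. Termwise comparison gives
$$\#\{i:t_i>L\}\le2D(L),\qquad \sum_{t_i\le L}\frac{t_i^2}{L^2}\le2D(L),\qquad D(L)\le N+\frac1{2L}\sum_{i>N}t_i.\tag{2.3}$$

For Gaussian $\beta$, the Fisher information about $\log\tau^2$ in the whole vector $y$ is $\frac12\sum_i t_i^2/(t_i+\lambda_*)^2\le D(\lambda_*)/2$. This is why we will require $D(\lambda_*)$ to be at least of order $\varepsilon^{-2}$.

## 3. The quadrature error.

For $x\in\mathbb R^n$, let $\mu_x$ be the measure with mass $x_i^2$ at $t_i$, and let $G_k^x$ be its $k$-point Gauss rule [7]. This rule has nonnegative nodes and weights and is exact for polynomials of degree below $2k$. It is determined by $s_0(x),\dots,s_{2k-1}(x)$ and is computed by $k$ Lanczos steps. If $\mu_x$ has at most $k$ atoms, the process terminates and the rule is $\mu_x$ itself.

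Otherwise, let $\pi_k$ be the monic polynomial whose zeros are the nodes. For $z\notin[0,\infty)$, the polynomial $(1-\pi_k(t)^2/\pi_k(z)^2)/(t-z)$ has degree $2k-1$ and agrees with $1/(t-z)$ at the nodes. Hence
$$\int\frac{d\mu_x(t)}{t-z}-G_k^x\Big[\frac1{t-z}\Big]=\int\frac{\pi_k(t)^2}{\pi_k(z)^2}\,\frac{d\mu_x(t)}{t-z}.\tag{3.4}$$
For $z=-a<0$, the orthogonality of $\pi_k$ to polynomials of lower degree shows that this error equals
$$E_k(a)=\min\Big\{\int\frac{r(t)^2}{t+a}\,d\mu_x(t):\ \deg r\le k,\ r(-a)=1\Big\}.\tag{3.5}$$

**Proposition 3.1.** *Let $f$ be a rational function that is finite at infinity and has no pole other than $-L<0$. Suppose that $|f|\le F$ on the circle $|z+L|=L/2$. If $p\ge0$ is an integer and $k\ge\#\{i:t_i>L\}+p+1$, then*
$$\big|x^Tf(K)x-G_k^x[f]\big|\le4F\,4^{-p}\sum_{t_i\le L}x_i^2\,\frac{t_i^2}{L^2}.$$

*Proof.* For $t\ge0$, Cauchy's formula on this circle gives
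$$f(t)=f(\infty)+\frac1{2\pi i}\oint\frac{f(z)}{t-z}\,dz.$$
On the circle, $|t-z|\ge t+L/2$ for all $t\ge0$, and in particular for the nodes. Thus (3.4) is at most $E_k(L/2)$ in modulus, and the error for $f$ is at most $\frac L2FE_k(L/2)$. In (3.5), take
$$r(t)=-\frac{2t}L\Big(\frac{L-2t}{2L}\Big)^p\prod_{t_j>L}\frac{t_j-t}{t_j+L/2}.$$
This polynomial vanishes at the eigenvalues above $L$, and $|r(t)|\le2^{1-p}t/L$ on $[0,L]$. Hence $E_k(L/2)\le\frac8L4^{-p}\sum_{t_i\le L}x_i^2t_i^2/L^2$. $\square$

The factor $t_i^2$ matters here, because it keeps the dimension out of the bound. We next show how to find a suitable $L$ without knowing the eigenvalues.

**Proposition 3.2.** *Let $N\ge1$, $\operatorname{rank}X>16N$ and $g'\sim\mathcal N(0,I_n)$. Let $U(L)$ be the result of applying the $(4N+1)$-point Gauss rule for the pair $(K^2,g')$ to the function $\theta\mapsto\theta/(\theta+L^2)$. With probability at least $1-2/N$, the equation $U(L)=8N$ has a unique positive solution, and this solution satisfies*
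$$2N\le D(L)\le16N.\tag{3.6}$$

*Proof.* Put $\widehat D(L)=\sum_i g_i'^2\,t_i^2/(t_i^2+L^2)$. Then $U(L)-\widehat D(L)=L^2E_{4N+1}(L^2)\ge0$, where (3.5) is taken for $(K^2,g')$. If $D(L)\le2N$, then by (2.3) we may use
$$r(\theta)=-\frac\theta{L^2}\prod_{t_j>L}\frac{t_j^2-\theta}{t_j^2+L^2}.$$
Since $L^2r(\theta)^2\le\theta$ on $[0,L^2]$, this gives $U(L)\le2\widehat D(L)$.

Define $L_-<L_+$ by $D(L_-)=16N$ and $D(L_+)=2N$. The variable $\widehat D(L)$ has mean $D(L)$ and variance at most $2D(L)$. By Chebyshev's inequality, $\widehat D(L_-)>8N$ and $\widehat D(L_+)<4N$ with probability at least $1-2/N$. On this event, $U(L_+)<8N<U(L_-)$, and $U$ is continuous and strictly decreasing. $\square$

## 4. An estimate for the two variances.

### 4.1. The weight function.

Let $L>0$, let $h\ge1$ be an integer, and let $T_h$ be the Chebyshev polynomial of degree $h$. Put $\ell=L/(1+h^2)$ and $u=t/(t+L)$, and define
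$$\omega(u)=\frac1{1+h^2u}\Big(1-\frac{T_h(1-2u)}{T_h(1+2/h^2)}\Big),\qquad w(t)=(1-u)^2\omega(u)^2.$$
The bracket vanishes at $u=-1/h^2$, so $\omega$ is a polynomial of degree $h-1$. We have $T_h(1+2/h^2)\ge3$ and $(1-u)/(1+h^2u)=\ell/(t+\ell)$. Therefore,
$$\frac49\,\frac{\ell^2}{(t+\ell)^2}\le w(t)\le\frac{16}9\,\frac{\ell^2}{(t+\ell)^2}\qquad(t\ge0).\tag{4.7}$$
Thus $w$ behaves like a squared resolvent with shift $\ell$, although its only pole is at $-L$.

On the circle $|z+L|=L/2$, we have $|1-u|=2$ and $|1-2u|\le5$. Since $|\omega|\le4/3$ on $[0,1]$, Bernstein's growth inequality for polynomials gives $|\omega(u)|\le\frac43\,11^{h-1}$ on the circle. Hence
$$|z^jw(z)|\le121^hL^j\qquad(j=0,1,2;\ |z+L|=L/2).\tag{4.8}$$

### 4.2. The procedure and its error.

For integers $1\le h\le N$, the procedure $\mathcal P(N,h)$ has three steps.

1. Compute $L$ as in Proposition 3.2, and form $w$.
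2. Draw an independent $g\sim\mathcal N(0,I_n)$. Compute $\hat a_j=G^g_{40N}[t^jw]$ for $j=0,1,2$, and $\hat b_j=G^y_{40N}[t^jw]$ for $j=0,1$.
3. Solve the system
$$\hat a_0\hat\sigma^2+\hat a_1\hat\tau^2=\hat b_0,\qquad \hat a_1\hat\sigma^2+\hat a_2\hat\tau^2=\hat b_1.\tag{4.9}$$

If a step cannot be carried out, the output is arbitrary. The procedure is an $80N$-moment rule, and it accesses $X$ only through at most $90N$ products of $K$ with a vector.

**Theorem 4.1.** *For every $\eta\in(0,1)$, there are constants $N_0$ and $C$, depending only on $\eta$, with the following property. If $N\ge N_0$ and $\operatorname{rank}X>16N$, then each of the following statements holds with probability at least $1-\eta$.*

(i) *The output of $\mathcal P(N,N)$ satisfies*
$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le C\Big(\frac1{\sqrt n}+S_N\min\Big\{\frac1{\sqrt N},\frac{\sqrt d}{N^3}\Big\}\Big).$$

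(ii) *Provided $D(\lambda_*)\ge16N$, the output of $\mathcal P(N,1)$ satisfies $|\hat\tau^2/\tau^2-1|\le C/\sqrt N$.*

*Proof.* Rescaling $y$, we may assume that $\tau=1$ and $\sigma^2=\lambda_*$. The symbol $\lesssim$ hides constants that depend only on $\eta$. We condition on $g'$ and assume (3.6). Put $T=\sum_{i>N}t_i=n\lambda_*S_N$. By (2.3) and (3.6),
$$L\le T/(2N).\tag{4.10}$$

*Deterministic bounds.* Let $a_j=\operatorname{Tr}(K^jw(K))$ and $A=a_1+\ell$. By (4.7),
$$w\le2,\qquad tw\le\ell/2,\qquad t^2w\le2\ell^2,\qquad (t+\lambda_*)^2w\le2(\ell+\lambda_*)^2.$$
Moreover,
$$a_2\ge\tfrac29\ell^2D(\ell)\ge\tfrac49N\ell^2,\qquad A\lesssim\min\{d\ell,\ T,\ \sqrt{da_2}\}.\tag{4.11}$$
The three bounds on $A$ follow from $a_1\le d\ell/2$, from $a_1\le N\ell/2+2T$ together with (4.10), and from the Cauchy–Schwarz bound $a_1^2\le2da_2$, respectively.

*Random quadratic forms.* Put
$$\tilde a_j=g^TK^jw(K)g,\qquad \tilde b_j=y^TK^jw(K)y,\qquad \tilde\xi_j=\tilde b_j-\lambda_*\tilde a_j-\tilde a_{j+1}.$$
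By (2.2), $\tilde\xi_j$ has mean zero and variance at most $4\sum_i t_i^{2j}w(t_i)^2(t_i+\lambda_*)^2$. Hence
$$\operatorname{Var}\tilde\xi_0\lesssim n\lambda_*^2+\ell a_1,\qquad \operatorname{Var}\tilde\xi_1\lesssim(\ell+\lambda_*)^2a_2.$$
Also, $\operatorname{Var}\tilde a_2\le4\ell^2a_2\le9a_2^2/N$, and $\|P_0g\|^2$ is a $\chi^2$ variable with at least $n/2>16N$ degrees of freedom. For large $N_0$, the inequalities of Markov and Chebyshev show that, with probability at least $1-\eta/2$, all of the following hold:
$$\tilde a_j\lesssim a_j,\qquad \tilde a_2\ge a_2/2,\qquad \|P_0g\|^2\ge n/4,$$
$$|\tilde\xi_0|\lesssim\sqrt n\,\lambda_*+\sqrt{\ell A},\qquad |\tilde\xi_1|\lesssim(\ell+\lambda_*)\sqrt{a_2},\tag{4.12}$$
$$\sum_{t_i\le L}g_i^2\frac{t_i^2}{L^2}\lesssim N,\qquad \sum_{t_i\le L}y_i^2\frac{t_i^2}{L^2}\lesssim N(L+\lambda_*).$$
The last line uses (2.3) and (3.6). We work on this event from now on.

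*Quadrature.* At most $32N$ eigenvalues exceed $L$, so Proposition 3.1 applies with $k=40N$ and $p=5N$. Use (4.8), $121\cdot4^{-5}<1/8$ and $L\le2N^2\ell$. With $\zeta=N^58^{-N}$, we obtain
$$|\hat a_j-\tilde a_j|\lesssim\zeta\ell^j\quad(j\le2),\qquad |\hat b_j-\tilde b_j|\lesssim\zeta\ell^j(\ell+\lambda_*)\quad(j\le1).$$
Consequently, $|\hat a_0|\lesssim n$, $|\hat a_1|\lesssim A$ and $|\hat a_2|\lesssim a_2$. Since $\ell\le A$ and $\ell\lesssim\sqrt{a_2}$, the bounds (4.12) also hold for $\xi_j=\hat b_j-\lambda_*\hat a_j-\hat a_{j+1}$.

*The linear system.* The Cauchy–Schwarz inequality over the nonzero eigenvalues gives $\tilde a_1^2\le(\tilde a_0-w(0)\|P_0g\|^2)\tilde a_2$. Thus
$$\tilde a_0\tilde a_2-\tilde a_1^2\ge na_2/18.$$
By (4.11), replacing $\tilde a_j$ with $\hat a_j$ changes this determinant by $\lesssim\zeta na_2$. For large $N_0$, the determinant of (4.9) is therefore at least $na_2/36$.

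The pair $(\hat\sigma^2-\lambda_*,\hat\tau^2-1)$ solves (4.9) with right-hand side $(\xi_0,\xi_1)$. Cramer's rule, (4.11) and (4.12) yield
$$|\hat\sigma^2-\lambda_*|\lesssim\frac{|\xi_0|}n+\frac{A|\xi_1|}{na_2}\lesssim\frac{\lambda_*}{\sqrt n}+\frac1n\Big(\sqrt{\ell A}+\frac{A\ell}{\sqrt{a_2}}\Big),\tag{4.13}$$
$$|\hat\tau^2-1|\lesssim\frac{|\xi_1|}{a_2}+\frac{A|\xi_0|}{na_2}\lesssim\frac{\ell+\lambda_*}{\sqrt{a_2}}.\tag{4.14}$$

For (i), take $h=N$, so that $\ell\le T/(2N^3)$ by (4.10). By (4.11), the bracket in (4.13) is $\lesssim\sqrt d\,\ell\le\sqrt d\,T/N^3$, and it is also $\lesssim T/\sqrt N$. Dividing by $\lambda_*$ proves (i).

For (ii), the inequalities $D(L)\le16N\le D(\lambda_*)$ give $\lambda_*\le L=2\ell$. The claim follows from (4.14) and (4.11). $\square$

**Remark 4.2.** The rank condition can be removed from (i). Almost surely, $y$ and $g$ have nonzero components in every eigenspace of $K$. Their Lanczos processes therefore terminate within $16N+1$ steps exactly when $K$ has at most $16N+1$ distinct eigenvalues. If they do not terminate, then $\operatorname{rank}X>16N$. If they do, they yield $\mu_y$ and $\mu_g$, and we return $\hat\sigma^2=\|P_0y\|^2/\|P_0g\|^2$. This is $\sigma^2$ times a ratio of two $\chi^2$ variables with the same number, at least $n/2$, of degrees of freedom. Its relative error is thus $\lesssim n^{-1/2}$ with probability at least $1-\eta$.

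## 5. A design with uninformative moments.

In this section, $\beta$ is Gaussian. Let $M\ge1$ and $d\ge22M$, and put
$$m_j=8+\lceil M/j^2\rceil\quad(1\le j\le M),\qquad m_\circ=d-\sum_{j=1}^Mm_j,\qquad t_\circ=\sqrt{M/d}.$$
Let $X_M\in\mathbb R^{n\times d}$ be a design for which $K$ has each eigenvalue $j^2$ with multiplicity $m_j$, the eigenvalue $t_\circ$ with multiplicity $m_\circ$, and a kernel of dimension $n-d$. Then
$$\sum_jm_j\le11M,\qquad d/2\le m_\circ\le d-9,\qquad \operatorname{Tr}K\le\sqrt{Md}+10M^3.\tag{5.15}$$
The $M$ large eigenvalues will hide a transfer of variance from the eigenspace of $t_\circ$ to the kernel.

Let $l_1,\dots,l_M$ be the Lagrange basis polynomials for the nodes $1,4,\dots,M^2$. We have
$$|l_j(0)|=\frac{2(M!)^2}{(M-j)!\,(M+j)!}\le2,\qquad |l_j(t_\circ)-l_j(0)|\le4t_\circ.\tag{5.16}$$
The second inequality holds because $l_j(t_\circ)/l_j(0)=\prod_{i\ne j}(1-t_\circ/i^2)$ lies in $[1-2t_\circ,1]$.

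**Theorem 5.1.** *Let*
$$\gamma=\frac1{16\sqrt M},\qquad \alpha=\frac{\gamma t_\circ m_\circ}{n-d+m_\circ},\qquad \sigma_0>0.$$
*For the design $X_M$, consider the parameter pairs $(\sigma^2,\tau^2)=(\sigma_0^2,1)$ and $(\sigma_0^2+\alpha,1-\gamma)$. The two resulting laws of $(s_0(y),\dots,s_{M-1}(y))$ are at total variation distance at most $1/2$. Moreover,*
$$\frac{\operatorname{Tr}K}{n\alpha}\le32\Big(\sqrt M+\frac{10M^3}{\sqrt d}\Big).\tag{5.17}$$

*Proof.* Inequality (5.17) follows from (5.15) and $n\alpha\ge\gamma t_\circ d/2$. Note also that $\alpha\le\gamma t_\circ$.

Let $Z_0,Z_\circ,Z_1,\dots,Z_M$ be independent $\chi^2$ variables with $n-d,m_\circ,m_1,\dots,m_M$ degrees of freedom. Put $v_j=\sigma_0^2+j^2$ and $v_j'=\sigma_0^2+\alpha+(1-\gamma)j^2$. Under the first pair, we may write, simultaneously for all polynomials $p$,
$$y^Tp(K)y=\sigma_0^2Z_0\,p(0)+(\sigma_0^2+t_\circ)Z_\circ\,p(t_\circ)+\sum_jv_jZ_j\,p(j^2).\tag{5.18}$$
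Under the second pair, $v_j$ becomes $v_j'$, and the following term is added:
$$Q\,p(0)-(\gamma t_\circ-\alpha)Z_\circ\big(p(t_\circ)-p(0)\big),\qquad Q=\alpha Z_0-(\gamma t_\circ-\alpha)Z_\circ.$$
For $\deg p<M$, Lagrange interpolation turns this term into $\sum_jc_jp(j^2)$, where
$$c_j=Q\,l_j(0)-(\gamma t_\circ-\alpha)Z_\circ\big(l_j(t_\circ)-l_j(0)\big).$$
So the moments under the second pair are obtained from (5.18) by replacing $v_jZ_j$ with $v_j'Z_j+c_j$.

The choice of $\alpha$ makes $\mathbb EQ=0$. Hence
$$\mathbb EQ^2=2\alpha^2(n-d)+2(\gamma t_\circ-\alpha)^2m_\circ\le4\gamma^2t_\circ^2m_\circ\le4\gamma^2M.$$
Using $\mathbb EZ_\circ^2\le d^2$ and (5.16), we get
$$\mathbb Ec_j^2\le32\gamma^2M+32\gamma^2t_\circ^4d^2\le64\gamma^2M^2.$$

Now condition on $(Z_0,Z_\circ)$, which fixes the $c_j$. For densities $f_1$ and $f_2$, write $H=\|\sqrt{f_1}-\sqrt{f_2}\|_{L^2}$. This distance bounds the total variation distance, and its square is subadditive over products [14]. Along a smooth family, $H$ is at most half the integral of the square root of the Fisher information.

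For a $\chi^2_m$ variable with $m\ge8$, the information is $1/(2(m-4))\le1/m$ for a shift and $m/2$ for the logarithm of the scale. Since $1-\gamma\le v_j'/v_j\le1$, the distance $H_j$ between the laws of $v_jZ_j$ and $v_j'Z_j+c_j$ satisfies
$$H_j\le\frac{|c_j|}{2v_j\sqrt{m_j}}+\gamma\sqrt{\frac{m_j}2}.$$
As $v_j^2m_j\ge Mj^2$, it follows that
$$\mathbb E\sum_jH_j^2\le\sum_j\Big(\frac{\mathbb Ec_j^2}{2Mj^2}+\gamma^2m_j\Big)\le\Big(\frac{16\pi^2}3+11\Big)\gamma^2M\le64\gamma^2M=\frac14.\tag{5.19}$$
Averaging over $(Z_0,Z_\circ)$ and applying Jensen's inequality completes the proof. $\square$

**Remark 5.2.** Take $M=3$ and $\sigma_0^2=\operatorname{Tr}K/(nS)$. Both pairs then have signal-to-noise ratio at most $S$. By (5.17), their values of $\lambda_*$ differ by a factor of at least $1+S/1200$. No 3-moment rule can tell them apart with both error probabilities below $1/4$.

This persists when the index of proximity $\rho(y)=\|y\|^2\|By\|^2/(y^TBy)^2$ of [10] is close to one. Add a row and a column to $X_3$ so as to create one more simple eigenvalue $t\ge1$. This adds at most $\gamma^2/2$ to the sum in (5.19), which still does not exceed $1/4$. Yet, for every fixed $\lambda$, we have $\rho(y)\to1$ in probability as $t\to\infty$.

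The same design also makes the penalized problem difficult to solve.

**Proposition 5.3.** *Let $n=2d$, $d\ge\max\{M^5,64M\}$, $X=X_M$, $\tau=1$ and $\sigma^2=t_\circ$. Then $S_0\le6$ and $D(\lambda_*)\ge d/4$. Let $\hat\beta$ be the penalized least squares solution for $\lambda_*$. There is an absolute constant $c>0$ such that, with probability at least $0.9$,*
$$\|Xb-X\hat\beta\|\ge c\,\|X\hat\beta\|\qquad\text{for all }b\in\operatorname{span}\{(X^TX)^jX^Ty:\ 0\le j\le M-2\}.$$

*Proof.* The bounds on $S_0$ and $D(\lambda_*)$ follow from (5.15). Write $y-Xb=r(K)y$, where $\deg r<M$ and $r(0)=1$. Similarly, $y-X\hat\beta=r_*(K)y$, where $r_*(t)=t_\circ/(t+t_\circ)$. Let $W_\circ=2t_\circ Z_\circ$ and $W_j=v_jZ_j$ be the masses of $\mu_y$ at $t_\circ$ and $j^2$.

If $|r(t_\circ)-1/2|\ge1/4$, then $\|Xb-X\hat\beta\|^2\ge W_\circ/16$. Otherwise, (5.16) gives
$$\tfrac14\le|r(t_\circ)-r(0)|\le4t_\circ\sum_j|r(j^2)|.$$
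Since $\sum_jr_*(j^2)\le2t_\circ\le1/(32t_\circ)$, we get $\sum_j|r(j^2)-r_*(j^2)|\ge1/(32t_\circ)$. By the Cauchy–Schwarz inequality,
$$\|Xb-X\hat\beta\|^2\ge(32t_\circ)^{-2}\Big/\sum_jW_j^{-1}.$$
Now $\mathbb E\sum_jW_j^{-1}\le1$, $\mathbb EW_\circ^{-1}\le2/(dt_\circ)$ and $\mathbb E\|X\hat\beta\|^2\le\mathbb E\|y\|^2\le13dt_\circ$. Also, $t_\circ^{-2}\ge dt_\circ$, because $M^3\le d$. Three applications of Markov's inequality finish the proof. $\square$

## 6. The number of moments.

**Theorem 6.1.** *There are absolute constants $c_0,C_0,C_1>0$ with the following property. Let $n\ge2d$, $S\ge1$ and $0<\varepsilon\le1/4$, let $\Phi$ be given by (1.1), and fix either of the two laws of $\beta$. Call a rule $\hat\lambda$ successful if*
$$\mathbb P\big(|\hat\lambda/\lambda_*-1|\le\varepsilon\big)\ge0.9$$
*for all $(X,\sigma,\tau)$ with $S_0\le S$ and $D(\lambda_*)\ge C_0\varepsilon^{-2}$.*

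(a) *There is a successful rule that uses at most $C_1(\varepsilon^{-2}+\Phi)$ moments. It accesses $X$ only through at most $C_1(\varepsilon^{-2}+\Phi)$ products of $K$ with a vector.*

(b) *If $d\ge\varepsilon^{-10}$, then $\Phi\ge\varepsilon^{-2}$, and no $M$-moment rule with $1\le M\le c_0\Phi$ is successful.*

*Proof.* (a) Apply Theorem 4.1 with $\eta=1/20$. For a large absolute constant $C_2\ge N_0$, put
$$N_1=\lceil C_2\varepsilon^{-2}\rceil,\qquad N_2=\lceil C_2\Phi\rceil,\qquad C_0=32C_2.$$
Take $\hat\tau^2$ from $\mathcal P(N_1,1)$. Take $\hat\sigma^2$ from $\mathcal P(N_2,N_2)$, modified as in Remark 4.2, and return $\hat\lambda=\hat\sigma^2/\hat\tau^2$.

We have $n\ge\operatorname{rank}X>D(\lambda_*)\ge16N_1$. If $\Phi=d$, then $S_{N_2}=0$. Otherwise,
$$S_{N_2}\min\{N_2^{-1/2},\sqrt d\,N_2^{-3}\}\le C_2^{-1/2}\varepsilon.$$
For large $C_2$, both relative errors are therefore at most $\varepsilon/4$ with probability at least $0.9$. On this event, $|\hat\lambda/\lambda_*-1|\le\varepsilon$.

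(b) The inequality $\Phi\ge\varepsilon^{-2}$ is immediate. Let $1\le M\le c_0\Phi$, where $c_0\le1/22$. Apply Theorem 5.1 with $\sigma_0^2=\alpha/(8\varepsilon)$. The two values $\lambda_0$ and $\lambda_1$ of $\lambda_*$ satisfy
$$\lambda_1/\lambda_0\ge1+8\varepsilon>\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.\tag{6.20}$$

We check that both pairs meet the conditions on $S_0$ and $D$, even after $\tau^2$ is multiplied by any factor in $[1-\varepsilon,1+\varepsilon]$. By (5.17),
$$S_0\le\tfrac54\cdot256\,\varepsilon\Big(\sqrt M+\frac{10M^3}{\sqrt d}\Big)\le320\big(\sqrt{c_0}+10c_0^3\big)S\le S$$
for small $c_0$. Since $\alpha\le t_\circ/16$, we also have $\lambda_*\le t_\circ/\varepsilon$. Hence
$$D(\lambda_*)\ge\frac{m_\circ\varepsilon^2}{1+\varepsilon^2}\ge\frac{d\varepsilon^2}4.$$
This is at least $C_0\varepsilon^{-2}$ for small $c_0$, because $d\varepsilon^4\ge d^{3/5}\ge c_0^{-3/5}$.

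Suppose that an $M$-moment rule is successful for either law of $\beta$. We claim that, for Gaussian $\beta$ and the pair with index $i=0,1$,
$$\mathbb P\Big(\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\hat\lambda}{\lambda_i}\le\frac{1+\varepsilon}{1-\varepsilon}\Big)\ge0.8.$$
This is clear if the rule is successful for Gaussian $\beta$. If it is successful for spherical $\beta$, condition on the norm of the Gaussian vector. This gives the spherical model with $\tau^2$ multiplied by a $\chi^2_d/d$ variable, which lies in $[1-\varepsilon,1+\varepsilon]$ with probability at least $1-2/(d\varepsilon^2)\ge0.9$. The claim follows.

By (6.20), the two events in the claim are disjoint. The two laws of the moments are therefore at total variation distance at least $0.6$, contrary to Theorem 5.1. $\square$

**Remark 6.2.** The proof of (a) needs only $S_{N_2}\le S$, which helps for the designs of [10]. Let $X$ consist of an intercept and Gaussian covariates with variances $\sigma_j^2$ and common correlation $1-\delta$. Such covariates can be written as $\sigma_j(\sqrt{1-\delta}\,z_0+\sqrt\delta\,z_j)$, with independent standard Gaussian vectors $z_j$. Thus $X$ differs from a matrix of rank at most two by a matrix of squared Frobenius norm $\delta\sum_j\sigma_j^2\|z_j\|^2$. The Eckart–Young theorem gives
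$$\mathbb E\,S_2\le\frac{\delta}{\lambda_*}\sum_j\sigma_j^2,\qquad\text{whereas}\qquad\mathbb E\,S_0\ge\frac1{\lambda_*}\sum_j\sigma_j^2.$$
High correlation therefore reduces the relevant signal-to-noise ratio by the factor $\delta$.

## 7. Conclusions.

Under the assumptions of Theorem 6.1, including $d\ge\varepsilon^{-10}$, the number of moments needed to locate the minimizer of the expected GCV function has been determined up to absolute constants.

- There are three regimes. The number is of order $(S/\varepsilon)^2$ for $S/\varepsilon\le d^{1/10}$, of order $(S/\varepsilon)^{1/3}d^{1/6}$ for $d^{1/10}\le S/\varepsilon\le d^{5/2}$, and of order $d$ beyond that.
- For fixed $S$ and $\varepsilon$, the tuning parameter costs $\mathcal O(nd)$ arithmetic operations, apart from computations on matrices of bounded order. On the designs of Proposition 5.3, this is a vanishing fraction of the cost of one Krylov solution.
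- An index of proximity close to one does not guarantee that three moments determine the tuning parameter.
- The target is $\lambda_*$, not the random minimizer of $V$, and the isotropy of $\beta$ is used throughout. The constants have not been optimized, and rounding errors have not been studied.

The lower bound covers every method that sees the response through its moments, whatever it computes from $X$. For linear systems, lower bounds are known for arbitrary adaptive matrix-vector algorithms [4]. Whether (1.1) is also a lower bound in that model remains open.
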